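# Mean residual life at the sample maximum and finite-sample confidence limits

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that finite-sample inference on the mean residual life function requires only one quantity from the unobserved tail: the value of this function at the sample maximum. Add to an i.i.d. sample one point, placed at the mean of the distribution beyond that maximum, and apply the Bayesian bootstrap. The resulting upper limit for the mean is valid for every distribution with a finite mean and every sample size. When the slope of the mean residual life has a known upper bound, this gives computable confidence intervals at every age with at least one survivor, even if the variance is infinite. Their expected length is optimal up to a constant factor at each distribution obeying a strictly smaller slope bound, provided that the level exceeds one half and at least one survivor is expected.

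*MSC:* Primary 62G15; Secondary 60E15, 62G32, 62N05

*Keywords:* Mean residual life function; Mean excess function; Bayesian bootstrap; Gaffke's bound; Sample maximum; Heavy tails

## 1. Introduction

Consider an integrable random variable $X$ with distribution function $F$, and write $\bar F=1-F$ and $U_F=\sup\{x:F(x)<1\}$. The mean residual life (MRL) function and the barycenter function of $X$ are

$$e(x)=\mathbb E(X-x\mid X>x),\qquad \Psi(x)=x+e(x),$$

with $e(x)=0$ when $\bar F(x)=0$. The function $\Psi$ is nondecreasing and right continuous. Given an uncensored i.i.d. sample with order statistics $X_{(1)}\le\dots\le X_{(n)}$, the empirical MRL $e_n(x)$ is the average residual life of the observations exceeding $x$.

Limit theorems and asymptotic confidence bands for $e_n$ are due to Yang (1978), Hall and Wellner (2017) and Csörgő and Zitikis (1996). Smooth estimators were proposed by Chaubey and Sen (1999) and by Abdous and Berred (2005), who fitted a local line to $e_n$ and proved asymptotic normality. Such approximations need many survivors and a finite variance. Abdous and Berred observed that their estimator vanishes shortly after $X_{(n)}$, and they left estimation at large ages as an open difficulty, suggesting a semi-parametric treatment. Some information on the tail is indispensable, since otherwise no nontrivial upper confidence limit exists, even for the mean (Bahadur and Savage, 1956).

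We prove that it is enough to know the single number $e(X_{(n)})$, or an upper bound for it. It yields an upper limit for $e(x)$ with the nominal coverage at any age $x$, conditionally on any positive number of survivors. Nothing is assumed about $F$ except a finite mean.

The closest earlier result concerns variables with a known upper bound. Gaffke (2005) proposed to add that bound to the sample and to average with uniform Dirichlet weights; see also Learned-Miller and Thomas (2020). The validity of this procedure was a conjecture until Vlassis and Thomas (2026) proved it, for independent observations which need not be identically distributed. Ming et al. (2026) established its asymptotic efficiency. For unbounded data, Ramdas and Martinez-Taboada (2026) combine it with clipping under a known moment or tail bound, and Derumigny et al. (2025) enlarge the normal interval under a moment condition. Conservative limits for classes defined by the failure rate go back to Barlow and Proschan (1966).

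Our theorem replaces the bound on the support by $\Psi(X_{(n)})$, which is never larger and is always finite. It therefore contains the i.i.d. case of Gaffke's conjecture and sharpens it even for bounded variables. For a fixed threshold $u$, one could move the mass above $u$ to $\Psi(u)$ and apply the bounded result. This argument is not available for $u=X_{(n)}$, a threshold which is small on the very samples where an upper limit is likely to fail.

Section 2 states the general inequality. Section 3 derives confidence limits under a bound on the slope of $e$, a condition which involves no scale. Section 4 studies their length. All proofs are given in Section 5.

## 2. A distribution-free inequality

Throughout, $E_0,E_1,\dots$ are independent standard exponential variables, independent of the data, and $P^*$ denotes probability with the data held fixed. For $k$ observations we use the Dirichlet weights $D_i=E_i/(E_0+\dots+E_k)$, $0\le i\le k$, as in the Bayesian bootstrap of Rubin (1981). The $\beta$-quantile of a variable $W$ is $\inf\{t:P^*(W\le t)\ge\beta\}$.

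**Theorem 2.1.** *Let $X_1,\dots,X_n$ be i.i.d. real random variables with a finite mean $\mu$, and put*

$$\pi_n=P^*\Big\{D_0\big(X_{(n)}+e(X_{(n)})\big)+\sum_{i=1}^nD_iX_i\ge\mu\Big\}.$$

*Then, for every $n\ge1$ and $0<\alpha<1$,*

$$P(\pi_n\le\alpha)\le\alpha. \tag{2.1}$$

*For each $n$ and $\alpha$, (2.1) fails for some $F$ if $e(X_{(n)})$ is multiplied by a constant $\gamma\in(0,1)$.*

Now fix an age $x$. Let $N$ be the number of observations exceeding $x$, let $Y_1,\dots,Y_N$ be their residual lives, and put $R=X_{(n)}-x$. Conditioning on $N=k$ presupposes that this event has positive probability. For $N\ge1$, denote by $Q_n(x,t)$ the $(1-\alpha)$-quantile of $D_0(R+t)+\sum_{i=1}^ND_iY_i$.

**Corollary 2.1.** *If $F$ has a finite mean, then for every $k\ge1$ and every function $t_n$ of the sample,*

$$P\{e(x)>Q_n(x,t_n)\mid N=k\}\le\alpha+P\{t_n<e(X_{(n)})\mid N=k\}.$$

The quantity $t_n$ may come from a local linear fit or a generalized Pareto fit to the same data. The loss of coverage is at most the probability that the fit underestimates $e$ at the one point $X_{(n)}$.

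## 3. Confidence limits under a slope condition

Let $b\ge0$ be known and suppose that

$$e(x+t)\le e(x)+bt\qquad\text{for all }t\ge0. \tag{3.1}$$

For $b=0$, this says that the residual life at age $x$ is new better than used in expectation. We write $\mathcal C_b$ for the class of distributions on $(0,\infty)$ with a finite mean which satisfy (3.1) at every $x\ge0$.

The class $\mathcal C_0$ consists of the life distributions with nonincreasing MRL. It includes the uniform, exponential, Maxwell and truncated normal models of Abdous and Berred (2005). Their Pareto model, whose variance is infinite, belongs to $\mathcal C_1$. Their lognormal model has a bounded $e'$, so it belongs to $\mathcal C_b$ for some $b$. The generalized Pareto distribution (GPD) with shape $0\le\xi<1$ gives equality in (3.1) with $b=\xi/(1-\xi)$.

For $N\ge1$, put $\Gamma=E_1+\dots+E_N$ and

$$W^+=\frac{\sum_{i=1}^NY_iE_i+(1+b)RE_0}{\Gamma},\qquad W^-=\frac{\sum_{i=1}^NY_iE_i}{\Gamma+E_0}.$$

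Let $U_n(x)$ be the $(1-\alpha)$-quantile of $W^+$ and $L_n(x)$ the $\alpha$-quantile of $W^-$. The lower limit is Gaffke's. Neither limit requires a bandwidth or a truncation level.

**Theorem 3.1.** *Suppose that $F$ has a finite mean and satisfies (3.1) at the age $x$. Then, for every $k\ge1$ and $0<\alpha<1$,*

$$P\{e(x)>U_n(x)\mid N=k\}\le\alpha,\qquad P\{e(x)<L_n(x)\mid N=k\}\le\alpha. \tag{3.2}$$

*For each $k$, $\alpha$ and $b$, the supremum of the first probability over these distributions equals $\alpha$.*

For example, with $b=0$ and one survivor, the limits are $\alpha Y_1$ and $Y_1/\alpha$.

The theorem also gives a band which remains finite beyond the sample maximum. Put $X_{(0)}=0$ and $u_k=X_{(n-k)}$ for $1\le k\le n$. Let $L^{(k)}$ and $U^{(k)}$ be the limits at age $u_k$, computed with $\alpha/(k(k+1))$ in place of $\alpha$.

**Corollary 3.1.** *If $F\in\mathcal C_b$ is continuous, then with probability at least $1-2\alpha$, simultaneously for all $x\ge0$,*

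$$\max_{k:\,u_k\le x}\{L^{(k)}-(x-u_k)\}\le e(x)\le\min_{k:\,u_k\le x}\{U^{(k)}+b(x-u_k)\}.$$

## 4. Length of the intervals

Let $m=n\bar F(x)$ be the expected number of survivors, and let $Z$ have the law of $X-x-e(x)$ given $X>x$. Following Klass (1980), define $\kappa$ by

$$m\,\mathbb E\min(Z^2/\kappa^2,\ |Z|/\kappa)=1, \tag{4.1}$$

with $\kappa=0$ if $Z=0$ almost surely.

**Theorem 4.1.** *Let $0\le b_0<b$ and $0<\alpha<1/4$. There are constants $c,C>0$, depending only on $b_0$, $b$ and $\alpha$, with the following property. For all $n$, $x\ge0$ and $F\in\mathcal C_{b_0}$ with $m\ge1$,*

$$\mathbb E_F\{U_n(x)-L_n(x)\mid N\ge1\}\le C\,\frac{\kappa+e(x)}m. \tag{4.2}$$

*If an interval $I$, computed from the whole sample, covers the MRL at $x$ with probability at least $1-2\alpha$ under every distribution in $\mathcal C_b$, then its length satisfies, for the same $F$,*

$$\mathbb E_F|I|\ge c\,\frac{\kappa+e(x)}m. \tag{4.3}$$

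The comparison holds at each $F$ separately, and $I$ may be designed for that $F$. Thus smoothing or borrowing from younger ages can shorten an interval valid on $\mathcal C_b$ by at most a constant factor. For the Pareto model $\bar F(x)=x^{-2}$ and any $b>1$, the optimal length is of order $x\{\log(2m)/m\}^{1/2}$ throughout $1\le x\le\sqrt n$.

In the normal regime, finite-sample validity costs nothing to first order. Let $\sigma^2(x)=\mathbb EZ^2$, and let $\Phi$ be the standard normal distribution function.

**Theorem 4.2.** *Fix $F$, $b$ and $\alpha$, and let $x=x_n$ be such that $m\to\infty$ and $0<\sigma(x_n)<\infty$. Suppose that the variables $Z^2/\sigma^2(x_n)$ are uniformly integrable and that $e(x_n)=o(\sigma(x_n)\sqrt m)$. Then both*

$$\frac{\sqrt m}{\sigma(x_n)}\{U_n(x_n)-e_n(x_n)\}\quad\text{and}\quad\frac{\sqrt m}{\sigma(x_n)}\{e_n(x_n)-L_n(x_n)\}$$

*converge in probability to $\Phi^{-1}(1-\alpha)$.*

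The assumptions hold at any fixed age with a positive finite residual variance. For a GPD with $\xi<1/2$, they hold whenever $m\to\infty$. The corresponding result for bounded means is due to Ming et al. (2026).

## 5. Proofs

From Vlassis and Thomas (2026) we borrow the use of chains weighted by increments of the statistic, the identity (5.2) together with log-concavity, and the insertion of two-point variables one at a time. Lemma 5.2 is a version of their insertion argument. The new steps are Lemmas 5.3 and 5.4 and the backward induction which follows them. That induction runs along the martingale of Dubins and Gilat (1978), in which survivors are placed at their barycenter.

For a finite multiset $A=\{w_1,\dots,w_r\}$ of real numbers, put

$$S_A=\sum_iw_iE_i,\qquad p(A)=P(S_A\ge0).$$

Commas denote unions of multisets, and $z^{(r)}$ denotes $r$ copies of $z$. Adding a zero to $A$ changes nothing. The function $p$ is nondecreasing in each element. If $A$ has a nonzero element, then $p$ is continuous at $A$, and $S_A$ has a log-concave density $f_A$, because convolution preserves log-concavity (Ibragimov, 1956).

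Call $A$ *mixed* if it has a positive and a negative element. Then $f_A$ is positive and continuous, and we write $[A]=f_A(0)$. By Fourier inversion, $[A]$ is continuous in the elements of $A$. Finally, conditioning on the nonpositive terms gives

$$p(w_1,\dots,w_r,z)=\prod_{i=1}^r\frac z{z-w_i}\qquad\text{if }w_1,\dots,w_r\le0<z. \tag{5.1}$$

**Lemma 5.1.** (i) *If $A$ has a nonzero element and $(A,u,v)$ is mixed, then*

$$p(A,v)-p(A,u)=(v-u)[A,u,v]. \tag{5.2}$$

*In particular, $\partial p(A,w)/\partial w=[A,w,w]$ when $(A,w)$ is mixed.*

(ii) *If $u\le v$, $s\le t$ and the four multisets below are mixed, then*

$$[A,v,t]\,[A,u,s]\le[A,v,s]\,[A,u,t].$$

(iii) *Let $0\le y<z$ and $r\ge1$, let $A$ have a negative element, and put*

$$\rho_r(A)=\frac{r\,[A,z^{(r+1)}]}{[A,y,z^{(r)}]}.$$

*Then $\rho_r(A)\le\rho_{r+1}(A)$. Moreover, $\rho_r(A)$ does not increase when an element of $A$ is increased, as long as a negative element remains.*

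**Proof.** (i) The characteristic function of $S_A$ is $\varphi_A(\tau)=\prod_{w\in A}(1-iw\tau)^{-1}$. The function $s\mapsto P(S_{A,v}>s)-P(S_{A,u}>s)$ has Fourier transform

$$(\varphi_{A,v}-\varphi_{A,u})/(i\tau)=(v-u)\varphi_{A,u,v}.$$

Being continuous, it equals $(v-u)f_{A,u,v}$ everywhere.

(ii) By continuity, we may suppose that $u,v,s,t$ are nonzero. Then $g=f_{A,u,v,s,t}$ is twice continuously differentiable. The operator $1+w\,d/dx$ removes the element $w$ from a density of this form. Hence $[A,v,t]=g(0)+(u+s)g'(0)+us\,g''(0)$, and similarly for the other three terms. Expanding,

$$[A,v,s][A,u,t]-[A,v,t][A,u,s]=(v-u)(t-s)\{g'(0)^2-g(0)g''(0)\},$$

which is nonnegative by log-concavity.

(iii) The last assertion is (ii) with $s=y$ and $t=z$. For the first, define for $s>0$

$$g(s)=f_A(-s),\qquad g_y(s)=f_{A,y}(-s)=\mathbb E\,g(s+yE_0).$$

Both functions are positive. Since $y\ge0$ and $g$ is log-concave, $g/g_y$ is nondecreasing. The gamma density $\gamma_r=f_{z^{(r)}}$ satisfies $r\gamma_{r+1}(s)=(s/z)\gamma_r(s)$. Therefore $\rho_r(A)$ is the mean of the nondecreasing function $sg(s)/(zg_y(s))$ under the density proportional to $g_y\gamma_r$. These densities increase with $r$ in likelihood ratio order. $\square$

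We next define chains. Fix a finite set $\mathcal X\subset\mathbb R$ containing $0$, and a point $y\ge0$ of $\mathcal X$. A *configuration of level $y$* is a finite multiset whose elements are numbers in $\mathcal X\cap(-\infty,y]$ or copies of a symbol $*$. A star stands for an observation known only to exceed $y$. Configurations of the same size are ordered by comparing their sorted elements, with $*$ above every number.

If $c$ consists of the numbers $A$ and $k$ stars, put

$$K_z(c)=p(A,z^{(k+1)}),\qquad z>y.$$

This is nondecreasing in $c$ and in $z$, and it equals $1$ if $c$ contains no negative number. If $k\ge1$, let $c^-$ be obtained from $c$ by replacing one star by $y$.

A *star step* replaces one number by a star. A *number step* replaces one number by a larger, nonnegative number. A *chain* is a sequence $\mathbf c=(c_0,\dots,c_J)$, $J\ge0$, of configurations of level $y$ linked by such steps. Its value for a function $h$ is

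$$V_z(\mathbf c,h)=K_z(c_0)h(c_0)+\sum_{j=1}^J\{K_z(c_j)-K_z(c_{j-1})\}h(c_j).$$

We call the coefficient of $h(c_j)$ the *mass* of $c_j$.

**Lemma 5.2.** *Let $z>0$ and let $w_1,\dots,w_n$ be nonpositive points of $\mathcal X$. Form a random configuration $C$ of level $0$ by keeping each $w_i$ independently with probability $z/(z-w_i)$, and replacing it by a star otherwise. There is a random chain $\mathbf c$, starting at $\{w_1,\dots,w_n\}$ and made of star steps, such that $\mathbb Eh(C)=\mathbb EV_z(\mathbf c,h)$ for every $h$.*

**Proof.** Zeros are always kept and do not affect $K_z$, so assume that all $w_i$ are negative. We construct chains ending in stars only, by induction on $n$. For $n=0$, take the empty configuration, which has mass $1$.

Fix such a chain $c_0,\dots,c_J$ and a new number $w<0$, and put $q=z/(z-w)$. Write $K_j=K_z(c_j)=p(A_j)$, where $A_j$ includes the copies of $z$, and put $K_{-1}=0$. It suffices to find a random chain giving expected masses $q(K_j-K_{j-1})$ to $(c_j,w)$ and $(1-q)(K_j-K_{j-1})$ to $(c_j,*)$.

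Let $K_j^w=p(A_j,w)$ and $K_j^*=p(A_j,z)$. Put $\omega_J=0$ and, for $j<J$,

$$\omega_j=\frac{K_j^*-K_j}{K_j^*-K_j^w}=q\,\frac{[A_j,z,0]}{[A_j,z,w]},$$

where the second equality is (5.2). The first expression lies in $[0,1]$, and the second is nonincreasing in $j$ by Lemma 5.1(ii). So there is a random index $\nu\in\{0,\dots,J\}$ with $P(\nu>j)=\omega_j$. Consider the chain

$$(c_0,w),\dots,(c_\nu,w),(c_\nu,*),\dots,(c_J,*).$$

The expected total mass of its terms with subscript at most $j$ is $\omega_jK_j^w+(1-\omega_j)K_j^*=K_j$. The mass of $(c_0,w)$ is $qK_0$, by (5.1). If the step from $c_j$ to $c_{j+1}$ removes the number $u$, then by (5.2) the expected mass of $(c_{j+1},w)$ is

$$\omega_j(z-u)[A_j,z,w]=q(z-u)[A_j,z]=q(K_{j+1}-K_j).$$

The remaining masses follow by subtraction. $\square$

**Lemma 5.3.** *Let $0\le y<z'\le z''$, and let $h$ be a nonnegative nonincreasing function on the configurations of level $y$ and size $n$. For $z\in[z',z'']$, let $h_z(c)$ be the expected value of $h$ when each star of $c$ is independently kept with probability $(z-y)/(z''-y)$ and replaced by $y$ otherwise. Fix a configuration $c_0$ of size $n$ without stars. Then*

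$$M(z)=\max\{V_z(\mathbf c,h_z):\ \mathbf c\text{ is a chain starting at }c_0\}$$

*is nondecreasing on $[z',z'']$.*

**Proof.** The function $M$ is the maximum of finitely many continuously differentiable functions. It suffices to show that, at each $z$, some maximizing chain has a nonnegative derivative.

Fix $z$ and a maximizing chain. By coupling, $h_z$ is nonincreasing. If the first star of the chain replaces a number $u<y$, split this step into $u\to y\to *$. This cannot decrease the value. Then delete all terms after the first configuration without negative numbers, if there is one; these terms have zero mass. We may thus assume that the first star, if any, replaces $y$, and that each of $c_0,\dots,c_{J-1}$ contains a negative number.

Let $c_j$ consist of the numbers $A_j$ and $k_j$ stars. Write

$$K_j=K_z(c_j),\quad K_j^-=K_z(c_j^-),\quad h_j=h_z(c_j),\quad d_j=h_z(c_j^-)-h_j\ge0,$$

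with $d_j=0$ if $k_j=0$. A dot denotes differentiation in $z$. Differentiating with respect to the retention probability of each star gives $(z-y)\dot h_j=-k_jd_j$. Summing by parts and dropping the term $\dot K_Jh_J\ge0$, we obtain $(z-y)\dot V\ge\sum_{j=0}^{J-1}a_j$, where

$$a_j=(z-y)\dot K_j(h_j-h_{j+1})-k_{j+1}(K_{j+1}-K_j)d_{j+1}.$$

If $k_j=k_{j+1}=0$, then $a_j\ge0$. If $k_j=0$ and $k_{j+1}=1$, then $c_{j+1}^-=c_j$, so $d_{j+1}=h_j-h_{j+1}$. Also $K_{j+1}-K_j=(z-y)[A_j,z,z]=(z-y)\dot K_j$. Hence $a_j=0$.

Now let $j<J$ and $k_j\ge1$. Put $r=k_j+1$ and $\varrho_j=\rho_r(A_j)$. Lemma 5.1(i) gives

$$(z-y)\dot K_j=(z-y)\,r[A_j,z^{(r+1)}]=\varrho_j(K_j-K_j^-). \tag{5.3}$$

We claim that

$$k_{j+1}(K_{j+1}-K_j)\le\varrho_j(K_{j+1}^--K_j^-). \tag{5.4}$$

For a star step removing $u$, we have $k_{j+1}=r$, and the two differences are $(z-u)[A_j,z^{(r+1)}]$ and $(z-u)[A_j,y,z^{(r)}]$. So (5.4) is an equality. For a number step $u\to v$, we have $k_{j+1}=r-1$, and the differences are $(v-u)[A_j,v,z^{(r)}]$ and $(v-u)[A_j,v,y,z^{(r-1)}]$. Since $v\ge0$, Lemma 5.1(iii) gives

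$$\rho_{r-1}(A_j,v)\le\rho_{r-1}(A_j,0)=\rho_{r-1}(A_j)\le\rho_r(A_j),$$

which is (5.4). By (5.3) and (5.4), $a_j\ge-\varrho_j\Delta_j$, where

$$\Delta_j=(K_{j+1}^--K_j^-)d_{j+1}-(K_j-K_j^-)(h_j-h_{j+1}).$$

Let $\{i,\dots,i'\}$ be a maximal block of $\{0,\dots,J-1\}$ on which $k_j$ is a positive constant. The step from $c_{i-1}$ to $c_i$ is a star step. For $i<l\le i'+1$, consider

$$c_0,\dots,c_{i-1},\ c_i^-,\dots,c_l^-,\ c_l,\dots,c_J,$$

omitting $c_i^-$ if it equals $c_{i-1}$. This is a chain, because $y\ge0$. Its value minus that of the original chain is

$$(K_i^--K_{i-1})d_i+\sum_{j=i}^{l-1}\Delta_j.$$

The first term is nonnegative, so maximality forces $\sum_{j=i}^{l-1}\Delta_j\le0$ for all these $l$. Within the block all steps are number steps, so $\varrho_j$ is positive and nonincreasing there, by Lemma 5.1(iii). Abel summation now gives $\sum_{j=i}^{i'}\varrho_j\Delta_j\le0$. Summing over the blocks, we conclude that $\dot V\ge0$. $\square$

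In the next lemma, $F$ is nondegenerate, has finite support and has mean zero. Then $\pi_n=p(X_1,\dots,X_n,\Psi(X_{(n)}))$. Let $x_1<\dots<x_d\le0$ be the nonpositive support points and put $\psi_l=\Psi(x_l)>0$, so that $\psi_d=\Psi(0)$. Define

$$G_l\{x_i\}=F\{x_i\}\,(1-x_i/\psi_l),\qquad 1\le i\le l. \tag{5.5}$$

Each $G_l$ is a probability measure, because $-\mathbb E(X;X\le x_l)=\psi_l\bar F(x_l)$. Let $\Pi_l=\prod_{i=1}^n\psi_l/(\psi_l-w_{i,l})$, where $w_{1,l},\dots,w_{n,l}$ are i.i.d. with law $G_l$.

**Lemma 5.4.** *In this setting, $P(\pi_n\le\alpha,\ X_{(n)}\le0)\le\mathbb E\min(\alpha,\Pi_d)$.*

**Proof.** Put $\Pi_0=0$. It suffices to prove, for $1\le l\le d$, that

$$P(\pi_n\le\alpha,\ X_{(n)}=x_l)\le\mathbb E\min(\alpha,\Pi_l)-\mathbb E\min(\alpha,\Pi_{l-1}). \tag{5.6}$$

For $l=1$, the event $X_{(n)}=x_1$ has probability $F\{x_1\}^n=\Pi_1$, and $\pi_n=\Pi_1$ on it. This gives (5.6).

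Let $l\ge2$. Since $G_l\le G_{l-1}$ on $\{x_1,\dots,x_{l-1}\}$, we can choose independent pairs with $w_{i,l}\in\{w_{i,l-1},x_l\}$. Let $\eta_i$ and $\zeta_i$ be the $i$th factors of $\Pi_{l-1}$ and $\Pi_l$. Then

$$\eta_i\le\zeta_i\le\beta:=\frac{\psi_l}{\psi_l-x_l},\qquad\mathbb E(\zeta_i-\eta_i)=F\{x_l\}.$$

Put $T_i=\prod_{j<i}\eta_j\prod_{j>i}\zeta_j$. By telescoping and independence, the right side of (5.6) equals

$$\sum_{i=1}^n\mathbb E\{\min(\alpha,T_i\zeta_i)-\min(\alpha,T_i\eta_i)\}\ \ge\ \sum_{i=1}^nF\{x_l\}\,\mathbb E(T_i;\ \beta T_i\le\alpha).$$

By (5.5), the $i$th term of the last sum is the probability that the sample maximum equals $x_l$, is first attained at index $i$, and

$$\beta\prod_{j<i}\frac{\psi_{l-1}}{\psi_{l-1}-X_j}\prod_{j>i}\frac{\psi_l}{\psi_l-X_j}\le\alpha.$$

For a sample with maximum $X_i=x_l$, this product is at most $\pi_n$, by (5.1) and $\psi_{l-1}\le\psi_l$. This proves (5.6). $\square$

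**Proof of Theorem 2.1.** We may take $\mu=0$. If $F$ is degenerate, then $\pi_n=1$, so assume that it is not.

*Step 1: backward induction.* Suppose that $F$ has finite support, and let $\mathcal X$ be the support together with $0$. Let $0=y_0<y_1<\dots<y_q$ be the nonnegative points of $\mathcal X$, and put $z_l=\Psi(y_l)$ for $0\le l<q$. Then $z_{q-1}=y_q$. For $1\le l<q$,

$$y_l<z_{l-1}<z_l,\qquad P(X>y_l\mid X>y_{l-1})=\frac{z_{l-1}-y_l}{z_l-y_l}. \tag{5.7}$$

Let $\mathcal D$ be the set of multisets $c$ of $n$ points of $\mathcal X$ such that $p(c,\Psi(\max c))\le\alpha$. Its indicator is nonincreasing. For a configuration $c$ of level $y_l$ and size $n$, let $H_l(c)$ be the probability of obtaining an element of $\mathcal D$ when the stars are replaced by independent draws from the law of $X$ given $X>y_l$. This function is also nonincreasing.

We claim that every chain of level $y_l$, in which $c_0$ is the only configuration without stars, satisfies

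$$\sum_{j=1}^J\{K_{z_l}(c_j)-K_{z_l}(c_{j-1})\}H_l(c_j)\le\{\alpha-K_{z_l}(c_0)\}_+. \tag{5.8}$$

For $l=q-1$, every star becomes $y_q=\Psi(y_q)=z_l$. Hence, for $j\ge1$, $H_l(c_j)$ is the indicator of $K_{z_l}(c_j)\le\alpha$, and (5.8) follows by telescoping.

Assume (5.8) for some $l\ge1$. Take a chain of the stated kind at level $y_{l-1}$, with $J\ge1$, and let $\Sigma$ be the sum to be bounded. Regard it as a chain of level $y_l$, so that $c_1^-$ is $c_1$ with its only star replaced by $y_l$. If $c_1^-\notin\mathcal D$, then $H_{l-1}(c_j)=0$ for all $j\ge1$, and $\Sigma=0$.

Suppose that $c_1^-\in\mathcal D$. We use Lemma 5.3 with $y=y_l$, $z'=z_{l-1}$, $z''=z_l$ and $h=H_l$. By (5.7), $h_{z'}(c_j)=H_{l-1}(c_j)$, and $h_{z'}(c_1^-)=1$. Since $c_0\le c_1^-\le c_1$, the lemma gives

$$K_{z_{l-1}}(c_0)+\Sigma\le V_{z'}\big((c_1^-,c_1,\dots,c_J),h_{z'}\big)\le V_{z_l}(\mathbf c',H_l)$$

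for some chain $\mathbf c'$ of level $y_l$ starting at $c_1^-$.

Let $c'_s$ be the last configuration of $\mathbf c'$ without stars. For $j\le s$, the maximum of $c'_j$ is exactly $y_l$, so $H_l(c'_j)$ is the indicator of $K_{z_l}(c'_j)\le\alpha$. These terms contribute at most $\min\{\alpha,K_{z_l}(c'_s)\}$ to the value. By the induction hypothesis, the other terms contribute at most $\{\alpha-K_{z_l}(c'_s)\}_+$. The total is at most $\alpha$, which proves (5.8) for $l-1$.

*Step 2: finite support.* Replace the positive observations by stars. By (5.5), the resulting configuration has the law obtained by drawing $w_1,\dots,w_n$ independently from $G_d$ and then proceeding as in Lemma 5.2, with $z=z_0=\psi_d$. By (5.1), the chain in that lemma has $K_z(c_0)=\Pi_d$.

Apply the lemma conditionally on the $w_i$, with $h=H_0$ on configurations containing a star and $h=0$ on the others. Then (5.8), with $l=0$, gives

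$$P(\pi_n\le\alpha,\ X_{(n)}>0)\le\mathbb E(\alpha-\Pi_d)_+.$$

Adding the bound of Lemma 5.4 yields (2.1).

*Step 3: general $F$.* Partition $\mathbb R$ into left-open intervals by the points $j2^{-r}$, $|j|\le r2^r$. Replace each $X_i$ by the conditional mean of $X$ on its cell. The new variables are i.i.d., with finite support and mean zero, and they converge almost surely to the $X_i$ as $r\to\infty$. Let $\pi_{n,r}$ be their statistic.

Let $t_r\downarrow X_{(n)}$ be the right endpoint of the cell containing $X_{(n)}$. The new barycenter at the new maximum equals $\Psi(t_r)$ if $\bar F(t_r)>0$, and equals the new maximum otherwise. By right continuity, it converges almost surely to $\Psi(X_{(n)})$. This limit is almost surely positive, since $F$ is nondegenerate and $F(X_{(n)})>0$. Hence $\pi_{n,r}\to\pi_n$ almost surely. For $\alpha<\alpha'<1$, Fatou's lemma gives

$$P(\pi_n\le\alpha)\le\liminf_rP(\pi_{n,r}\le\alpha')\le\alpha',$$

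and (2.1) follows.

*Step 4: sharpness.* Let $P(X=0)=a=1-P(X=1)$. With the factor $\gamma$, the statistic of the all-zero sample is $\{1-(1-a)/\gamma\}_+^n$. This is less than $\alpha$ when $a$ is slightly larger than $\alpha^{1/n}$, whereas that sample has probability $a^n>\alpha$. $\square$

From now on, write $\theta=e(x)$.

**Proof of Corollary 2.1.** Given $N=k$, the $Y_i$ are i.i.d. with mean $\theta$, and their MRL at their maximum $R$ is $e(X_{(n)})$. If $\theta>Q_n(x,e(X_{(n)}))$, their statistic $\pi_k$ is at most $\alpha$. Apply Theorem 2.1 and note that $Q_n(x,t)$ is nondecreasing in $t$. $\square$

**Proof of Theorem 3.1.** Condition on $N=k$. By (3.1), $R+e(X_{(n)})-\theta\le(1+b)R$. Hence

$$\pi_k\le p\big(Y_1-\theta,\dots,Y_k-\theta,(1+b)R\big)=P^*(W^+\ge\theta).$$

The right side is at most $\alpha$ when $\theta>U_n(x)$, so Theorem 2.1 gives the first inequality in (3.2). For the second, apply Theorem 2.1 to the variables $-Y_i$. Their barycenter at their maximum is at most $0$, so their statistic is at most $P^*(W^-\le\theta)$. This is less than $\alpha$ when $\theta<L_n(x)$.

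For the last assertion, let the residual life equal $1$ with probability $a\in(0,1)$ and $1+(1+b)/a$ otherwise. Then $\theta=1+(1+b)(1/a-1)$ and $e(x+1)=\theta+b$, and (3.1) holds. We have

$$P^*(E_0/\Gamma>t)=(1+t)^{-k},\qquad t\ge0. \tag{5.9}$$

If all $Y_i$ equal $1$, it follows that $U_n(x)=1+(1+b)(\alpha^{-1/k}-1)$. When $a^k<\alpha$, this is less than $\theta$, so the limit fails with conditional probability at least $a^k$. Let $a^k\uparrow\alpha$. $\square$

**Proof of Corollary 3.1.** Given $u_k$, the $k$ largest observations are distributed as an ordered i.i.d. sample from the law of $X$ given $X>u_k$. By Theorem 3.1 and the union bound, $L^{(k)}\le e(u_k)\le U^{(k)}$ for all $k$ with probability at least $1-2\alpha$. It remains to use $-(x-u)\le e(x)-e(u)\le b(x-u)$ for $0\le u\le x$. $\square$

**Proof of Theorem 4.1.** Condition on $N=k\ge1$. Put $B=\sum_iY_iE_i/\Gamma$ and $S^2=\sum_i(Y_i-\theta)^2$. Then

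$$|W^\pm-B|\le(1+b)RE_0/\Gamma,\qquad R\le\theta+S. \tag{5.10}$$

Under $P^*$, the variable $B$ has mean $e_n(x)$ and variance $\sum_i(Y_i-e_n(x))^2/(k(k+1))\le S^2/k^2$. The probability in (5.9) is less than $1/(kt)$. By Chebyshev's inequality, both limits therefore lie within

$$\frac1k\Big\{\sqrt{2/\alpha}\,S+\frac{2(1+b)}\alpha(\theta+S)\Big\}$$

of $e_n(x)$. Splitting the terms of $S$ at $\kappa$ and using (4.1), we find

$$\mathbb E(S\mid N=k)\le\{k\,\mathbb E(Z^2;|Z|\le\kappa)\}^{1/2}+k\,\mathbb E(|Z|;|Z|>\kappa)\le\kappa(1+2k/m).$$

Since $N$ is binomial with mean $m\ge1$, we have $\mathbb E(1/N;N\ge1)\le2\,\mathbb E(N+1)^{-1}\le2/m$ and $P(N\ge1)\ge1/2$. This proves (4.2).

For (4.3), we first describe $\mathcal C_b$ in terms of the hazard rate $\lambda_F$. If $F\in\mathcal C_b$, then $e$ is Lipschitz. Hence $\bar F(t)=e(t)^{-1}\int_t^\infty\bar F$ is locally absolutely continuous on $[0,U_F)$, and $e'=\lambda_Fe-1$ almost everywhere there. Conversely, a distribution on $(0,\infty)$ with a finite mean belongs to $\mathcal C_b$ if it has this continuity property and $\lambda_Fe\le1+b$ almost everywhere on $[0,U_F)$.

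Put $\delta=(1-4\alpha)/2$. Choose $0<\varepsilon<\delta$, depending only on $\alpha$, $b_0$ and $b$, such that

$$\Big(\frac{1+2\varepsilon}{1-2\varepsilon}\Big)^2(1+b_0)\le1+b,\qquad b_0+\varepsilon(2+b_0)\le b.$$

Suppose that $G\in\mathcal C_b$ and that the laws of the sample under $F$ and $G$ are within $\varepsilon$ in total variation. Under $F$, the interval $I$ then contains both $\theta$ and $e_G(x)$ with probability at least $1-4\alpha-\varepsilon\ge\delta$. Thus

$$\mathbb E_F|I|\ge\delta\,|e_G(x)-\theta|. \tag{5.11}$$

We use two choices of $G$.

First suppose that $\kappa>0$. Let $\chi(t)=\max(-1,\min(t/\kappa,1))$, and define

$$\frac{dG}{dF}(t)=1+\varepsilon\{\chi(t-x-\theta)-\mathbb E\chi(Z)\}\mathbb 1_{[t>x]}.$$

This ratio lies in $[1-2\varepsilon,1+2\varepsilon]$. The hazard rate and the MRL are each multiplied by at most $(1+2\varepsilon)/(1-2\varepsilon)$, so $G\in\mathcal C_b$. By (4.1), $\mathbb E\chi^2(Z)\le1/m$. The chi-square divergence for one observation is therefore at most $\varepsilon^2/n$, and the total variation distance for the sample is at most $\frac12\{\exp(\varepsilon^2)-1\}^{1/2}\le\varepsilon$. Finally,

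$$e_G(x)-\theta=\varepsilon\,\mathbb E\{Z\chi(Z)\}=\varepsilon\kappa/m.$$

Second, let $G$ be the law of $\min(X,\tau)$. Here $\tau\le\infty$ is independent of $X$, with hazard rate $2\varepsilon/(m\theta)$ on $(x,x+\theta/2)$ and zero elsewhere. Then $e_G\le e$ everywhere, and $e\le\theta(1+b_0/2)$ on that interval. Hence $\lambda_Ge_G\le1+b_0+\varepsilon(2+b_0)$, and $G\in\mathcal C_b$. By coupling, the total variation distance for the sample is at most $mP(\tau<\infty)\le\varepsilon$. Moreover,

$$\theta-e_G(x)\ge P(\tau<\infty)\,\mathbb E(Z+\theta/2)_+\ge\frac{\varepsilon\theta}{4m}.$$

By (5.11), the two choices give (4.3) with $c=\delta\varepsilon/5$. $\square$

**Proof of Theorem 4.2.** Write $\sigma=\sigma(x_n)$ and $\bar Y=e_n(x_n)$. We have $N/m\to1$ in probability. Uniform integrability gives, in probability,

$$\frac{\sum_i(Y_i-\bar Y)^2}{N\sigma^2}\to1,\qquad\frac{\max_i|Y_i-\theta|}{\sigma\sqrt N}\to0.$$

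With the assumption on $e(x_n)$, this implies $R=o_P(\sigma\sqrt m)$. Now

$$B-\bar Y=\Gamma^{-1}\sum_i(Y_i-\bar Y)(E_i-1),$$

and $\Gamma/N\to1$. By Lindeberg's theorem, the $P^*$-law of $\sqrt m(B-\bar Y)/\sigma$ converges weakly, in probability, to the standard normal law. By (5.10), the same holds with $W^+$ or $W^-$ in place of $B$. The quantiles therefore converge. $\square$
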